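# Block models are universal among sparse exchangeable random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse block models, detection and weak recovery have the same threshold. We study the relation between the two tasks without assuming any model for the alternative.

Suppose that the law of a random graph is invariant under relabelling and has relative entropy $O(n)$ with respect to the sparse Erdős–Rényi graph. We prove that changing $\varepsilon n$ edges turns it into a mixture of block models with boundedly many types. For smooth alternatives to the random regular graph, the relative entropy is linear exactly when one can learn a bounded partition that predicts unseen edges.

We deduce a convergence law for random regular graphs, Erdős–Rényi graphs and stochastic block models. Every quantity built from local averages by a finite alternation of maxima, minima and free energies has a limit. Local-global convergence is the case of a single minimum.

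## 1 Introduction

The sparse stochastic block model is the standard test case for inference on networks. Two tasks have driven its study since [DKMZ]. *Detection* asks whether the graph can be told apart from an Erdős–Rényi graph. *Weak recovery* asks whether the hidden communities can be estimated better than by guessing. Mossel, Sly and Sohn [MSS] proved that the two thresholds coincide in symmetric block models and, under further conditions, in planted factor models. They asked whether the equivalence holds in general.

Results of this kind start from an alternative that is built from hidden labels. A test might in principle respond to some quite different feature of the graph. This suggests a question that mentions no model.

> *Is community structure the only way in which a sparse graph can differ from a random one?*

A second issue appears in [MSS], where detection above the threshold is obtained along a subsequence. Limits on sparse random graphs are usually established by interpolation, which needs convexity. Problems involving an adversary, in which a minimum is taken over maxima, are further still from that method.

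> *Do the values of all local optimization problems on sparse random graphs converge, including those with alternating players?*

We answer both questions affirmatively. The first answer holds for alternatives of linear relative entropy, up to a small fraction of the edges.

### 1.1 Our results for Erdős–Rényi graphs

We use block models in which the degrees are part of the community label. Each vertex independently receives one of finitely many *types*, and a type prescribes a list of coloured half-edges. Every colour has a conjugate, and conjugate half-edges are matched uniformly at random. Random regular graphs are of this form, and ordinary stochastic block models are limits of such models. A random graph is *exchangeable* if its law is invariant under permutations of the vertices.

**Theorem 1.1** (Consequence of Theorem 2.2). *For all $c,C,\varepsilon>0$ there is $q$ such that the following holds for large $n$. Let $G$ be an exchangeable random graph on $[n]$ with $D_{\rm KL}(G\,\|\,\mathcal G(n,c/n))\le Cn$. Then $G$ can be coupled with a mixture of block models, each with at most $q$ types of degree at most $q$, so that the two graphs differ in at most $\varepsilon n$ edges in expectation.*

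In particular, the theorem describes $\mathcal G(n,c/n)$ conditioned on any isomorphism-invariant event of probability at least $e^{-Cn}$.

Neither hypothesis can be dropped. A random union of triangles has relative entropy of order $n\log n$ and is far from every block model. Confining the edges to a fixed half of all pairs costs only $O(n)$, but the result is far from every exchangeable law.

For the second result, consider functions of a graph together with labellings of its vertices by finite sets. A *local average* is the average over $v$ of a bounded function of the labelled ball of fixed radius around $v$. A function is *definable* if it is obtained from local averages by finitely many Lipschitz combinations and operations

$$\max_\sigma\phi(G,\sigma),\qquad \min_\sigma\phi(G,\sigma),\qquad \frac1n\log\sum_\sigma e^{n\phi(G,\sigma)},$$

where $\sigma$ ranges over the labellings by a fixed finite set.

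**Theorem 1.2** (Consequence of Theorem 2.5). *Every definable function converges in probability to a constant on random $d$-regular graphs, on $\mathcal G(n,c/n)$, and on every sparse stochastic block model with fixed parameters.*

One operation already gives the minimum bisection and the free energy of any finite spin system with positive weights. It also gives the local-global convergence conjectured in [BR, HLS]. Alternation gives more. For example, the largest independent set that is still available after an adversary deletes $\delta n$ vertices has a limiting density.

### 1.2 Proof techniques

The *kernel* of a partially observed graph is the posterior density of an unseen edge. It is defined for every alternative, and it takes the place of the posterior over communities in [MSS]. After a small regularization, we proceed in three steps.

1. We show that the kernel is close to a function of finitely many labels at its two ends (Section 5). A quasirandom part would make every distance contribute a constant to the total influence of the edges, and the total influence is bounded.
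2. We cut the edges one at a time, leaving at each end the label of the other end (Section 6). This bounds the relative entropy by a Bethe functional. The work lies in showing that the labels neither leak information about the remaining edges nor stop being recoverable.
3. We replace the labels by messages that determine one another locally, losing little in the Bethe functional (Section 4). For such messages the first moment bound is tight, and tightness forces the graph to be close to a block model.

For Theorem 1.2, we apply Theorem 2.2 to the graph together with a player's labelling. We then transfer the resulting block model to every other value of $n$, using Section 7.

The approximation is in edit distance, so it says nothing about contiguity. The proof uses compactness and gives no explicit bound on $q$.

### 1.3 Further related work

**Block models.** The two thresholds were identified for two communities in [MNS] and the work following it. Under convexity assumptions, the mutual information of planted factor models was found in [CKPZ]. The closest predecessor of Corollary 2.3 is [MSS].

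**Large deviations.** For dense graphs, conditioned random graphs are described by graphons [CV]. The theory of nonlinear large deviations [CD, El] requires gradients of low complexity, which fails at bounded degree. Bordenave and Caputo [BC] proved a large deviation principle for local statistics. Those statistics do not see the communities of a balanced block model.

**Limits of sparse graphs.** Interpolation gives convergence for convex models [BGT, Ga]. The entropy $F$ below goes back to Bowen [Bo], and its use as an obstruction to typicality is from [BS]. Second moment conditions for typicality appear in [BBS, Sh]. General convergence statements are conjectured in [BBS, Conjecture 1.4] and [Ga, Conjecture 1].

**Borrowed ideas.** Cutting edges is a relative of adaptive interpolation [BM]. The monotonicity of the Bethe potential is familiar from coding theory [KYMP]. The use of many replicas follows [Su], and the locality of messages is the endogeny of [AB]. That bounded influence and symmetry force locality is in the spirit of [Fr].

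## 2 Main results in the general case

### 2.1 Ensembles and block models

Fix $d\ge2$ and let $dn$ be even. The *ports* are the elements of $[n]\times[d]$. A *graph* is a perfect matching $i\mapsto\bar i$ of the ports, together with vertex marks $a_v$ in a fixed finite set. In a *partial graph* some ports may be *free*, that is, unmatched. The distance $\operatorname{dist}$ counts the vertices whose marks differ and the ports whose partners differ.

An *ensemble* is a sequence of exchangeable random graphs. Two ensembles are *$\varepsilon$-close* if they can be coupled with $\limsup\mathbb E\operatorname{dist}/n\le\varepsilon$. Put
$$\mathsf h(G)=\tfrac1n\big(H(G)-\log(dn-1)!!\big).$$
Without marks, $-n\mathsf h$ is the relative entropy with respect to the uniform matching.

An ensemble has *finite cost* if $\mathsf h$ is bounded below. It is *smooth* if, for some $\beta$, the logarithm of its law conditional on the marks is $\beta$-Lipschitz. This is the analogue of the positivity of the weights in [MSS].

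A *$q$-labelling* $W$ assigns values in $[q]$ to the vertices and ports. The *colour* of port $i$ is $(W_i,W_{\bar i})$, and its conjugate is the reversed pair. The *type* of a vertex consists of its mark, its label and the colours of its ports. For a law $\pi$ on types, let $\pi^{\rm col}$ be the law of the colour of a uniform port, and set
$$F(\pi)=H(\pi)-\tfrac d2H(\pi^{\rm col}).$$
We write $F(G,W)$ when $\pi$ is the empirical law.

Suppose $\pi^{\rm col}$ is invariant under conjugation. The *block model* $\mathbb G(\pi)$ has i.i.d. types and a uniform maximum matching between each pair of conjugate colours. The $O(\sqrt n)$ ports left over are matched uniformly.

### 2.2 Main results for general ensembles

**Theorem 2.1.** *Let $G$ be smooth. For every $\varepsilon>0$ there is $q$ such that, for large $n$,*
$$\Big|\,\mathsf h(G)-\mathbb E\min_{W}F(G,W)\Big|\le\varepsilon,$$
*where the minimum is over $q$-labellings.*

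By Lemma 3.1 below, a random minimizer has $H(W\mid G)\le\varepsilon n+o(n)$. So these communities are essentially determined by the graph.

**Theorem 2.2.** *Every ensemble of finite cost is $\varepsilon$-close to a mixture of block models with at most $q$ labels. Here $q$ depends only on $\varepsilon$, $d$, the set of marks and the bound on the cost.*

Let $G^s$ be obtained by keeping each edge independently with probability $s$.

**Corollary 2.3.** *For a smooth ensemble without marks, the following are equivalent.*

1. *Its relative entropy with respect to the uniform matching is not $o(n)$.*
2. *For some $s<1$ and $q$, one can compute from $G^s$ a partition of the free ports into $q$ classes such that the empirical mutual information between the classes at the two ends of a deleted edge does not tend to $0$ in probability.*
3. *For some $q$ and $c>0$, the probability that $G$ has a $q$-labelling with $F\le-c$ does not tend to $0$.*

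The event in (3) has probability at most $e^{-cn+o(n)}$ under the null. It is therefore a test that depends on the alternative only through $q$ and $c$.

### 2.3 Planting and convergence

A *process* $X$ is an involution-invariant law on marked, port-numbered $d$-regular trees. Local limits of ensembles of finite cost are processes, possibly random ones.

Let $\pi_r$ be the type law obtained by labelling each port with the marked tree of depth $r$ on its own side of its edge. Any matching that respects the colours reproduces these trees, by induction on the depth. Hence $\mathbb G(\pi_r)$ has the local statistics of $X$ up to radius $r$, and its entropy is $F(\pi_r)+o(1)$. By Lemma 3.1, $F(\pi_r)$ decreases to a limit $f(X)$. The *planted ensemble* of $X$ is $\mathbb G(\pi_{r_n})$ with $r_n\to\infty$ sufficiently slowly.

Declare part of each mark *visible*. Let $g(X)$ be the infimum of $F$ over labellings computed from $X$ by finite-range rules, which may use finite-valued i.i.d. randomness. In this infimum only the visible part counts as the mark.

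**Theorem 2.4.** *If an ensemble of finite cost converges locally in law to a random process $X$, then its visible part satisfies $\limsup\mathsf h\le\mathbb E g(X)$. If $X$ is deterministic and $f(X)>-\infty$, then the visible part of the planted ensemble satisfies $\mathsf h\to g(X)$ along all $n$.*

Thus planting is the cheapest way to obtain given local statistics. Its cost is the best first moment bound among the factors of the process.

**Theorem 2.5.** *Every definable function converges in probability to a constant on every block model $\mathbb G(\pi)$.*

## 3 Proofs

This section derives the other results from Theorems 2.1 and 2.4. We use the following conventions.

- We pass to subsequences freely, and $C$ denotes constants independent of $n$.
- A hat marks an entropy of an empirical law, and $h_2$ is the binary entropy.
- A *hidden edge* of $G^s$ is a uniform oriented edge of $G$, with the thinning conditioned to delete it.

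We also use two standard facts. First, ensembles of finite cost are locally tree-like, since $\varepsilon n$ short cycles have superexponentially small probability.

The second is *pinning* [Mo, CKPZ]. Suppose each site $l$ carries a hidden law $p_l$ on a fixed finite set. Choose uniform sites, in a number uniform on $[0,\sqrt n]$, and reveal a sample of $p_l$ at each. Given these pins and any other observation of the hidden data, the covariance of $p_l$ and $p_{l'}$ tends to $0$ on average over $l,l'$. The pins have entropy $o(n)$.

### 3.1 Counting and smoothing

**Lemma 3.1.** *For an exchangeable pair $(G,W)$,*
$$\mathsf h(G)\le\mathsf h(G,W)\le\mathbb EF(G,W)+o(1).$$
*If $\mathbb EF(G,W)\le\mathsf h(G,W)+\varepsilon$, then $G$ is $C_d\sqrt\varepsilon$-close to $\mathbb G(\hat\pi)$, where $\hat\pi$ is the empirical type law. Moreover, $\mathbb G(\pi)$ and $\mathbb G(\pi')$ are $C_d\|\pi-\pi'\|_{\rm TV}$-close.*

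*Proof.* By Stirling's formula there are $(dn-1)!!\,e^{nF(\hat\pi)+O(\log n)}$ labelled graphs with given type counts. This gives the inequalities. Up to $o(1)$, the gap in the second inequality is $1/n$ times the relative entropy of the matching, given the types, with respect to a uniform compatible matching.

Lipschitz functions of a uniform compatible matching are sub-Gaussian with variance $C_dn$, by the martingale argument of [Wo, Theorem 2.19]. The transport inequality of [BG] now gives the second claim. For the last claim, couple the types and then the matchings one port at a time. ∎

**Lemma 3.2.** *Every ensemble $G$ of finite cost is $\varepsilon$-close to a smooth ensemble $G'$ with the same marks and $\mathsf h(G')\ge\mathsf h(G)$.*

*Proof.* Maximize $H(G')-\beta\,\mathbb E\operatorname{dist}(G,G')$ over couplings that preserve the marks. The optimal law of $G'$ is unique by strict concavity, hence exchangeable. Moving a small mass between two graphs shows that its logarithm is $\beta$-Lipschitz. Comparison with $G'=G$ gives $\beta\,\mathbb E\operatorname{dist}\le H(G')-H(G)\le Cn$. ∎

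*Proof of Theorem 2.2.* Smooth the ensemble, take a uniformly random minimizer in Theorem 2.1, and apply Lemma 3.1. If $q$ were not uniform, a diagonal sequence of counterexamples would be an ensemble for which no $q$ works. ∎

*Proof of Corollary 2.3.* Theorem 2.1 and Lemma 3.1 give (1)⇔(3). Counting the matchings of the free ports with given class frequencies gives (2)⇒(1).

Under (1), the number $\iota_*$ of Section 5 is positive along a subsequence. Lemmas 5.1 and 5.2 then give a block kernel, computed from $G^t$, with positive score. Its score is a lower bound for the expected mutual information in (2). ∎

### 3.2 Proof of Theorem 2.5

If $\phi$ is definable, then $\phi$ is bounded and $n\phi$ is Lipschitz. Hence $\phi$ is concentrated, and it suffices to treat expectations. We use induction on the construction of $\phi$. Local averages and Lipschitz combinations are immediate. Maxima and minima are uniform limits of rescaled free energies.

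So assume that $\ell(\pi)=\lim\mathbb E\phi(\mathbb G(\pi))$ exists for every $\pi$, and let $\Phi(G)=\frac1n\log\sum_\sigma e^{n\phi(G,\sigma)}$. For every joint law of $G$ and $\sigma$,
$$\mathbb E\Phi(G)\ge\mathbb E\phi(G,\sigma)+\mathsf h(G,\sigma)-\mathsf h(G),\tag{1}$$
with equality when $\sigma$ is a Gibbs sample.

Let $G\sim\mathbb G(\pi_0)$, and regard its types as marks, so that $\mathsf h(G)\to F(\pi_0)$. Take a subsequence attaining $\limsup\mathbb E\Phi(G)$, and let $\sigma$ be a Gibbs sample. Lemma 3.2 gives a smooth $(G',\sigma)$ that is $\varepsilon$-close to $(G,\sigma)$. Applying (1) to both pairs gives
$$\mathsf h(G')\ge F(\pi_0)-C\varepsilon.$$
Theorem 2.1 gives a labelling $W$ with $\mathbb EF\le\mathsf h(G',\sigma)+\varepsilon$.

Let $X$ be the random local limit of $(G',\sigma,W)$, and let $\pi_X$ be its type law. Let $\delta_X$ be its fraction of edges that violate the colours of $\pi_0$, so that $\mathbb E\delta_X\le C\varepsilon$. Write $g_1$ for $g$ when the original marks are visible, and $g_2$ when $\sigma$ is visible too.

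Giving the violating edges a new colour shows that $g_1\le F(\pi_0)+\omega(\delta_X)$, for a modulus of continuity $\omega$ depending only on $\pi_0$. Also $g_2\le F(\pi_X)$. The first part of Theorem 2.4 gives
$$\mathbb Eg_1\ge F(\pi_0)-C\varepsilon,\qquad \mathbb Eg_2\ge\lim\mathsf h(G',\sigma)\ge\mathbb EF(\pi_X)-\varepsilon.$$
In particular $f(X)>-\infty$ almost surely.

Now let $(G_X,\sigma_X,W_X)$ be the planted ensemble of $X$, which is defined for *all* $n$. By Theorem 2.4 and Lemma 3.1:

- $(G_X,\sigma_X)$ is $C\sqrt{F(\pi_X)-g_2}$-close to $\mathbb G(\pi_X)$;
- $G_X$ is $C\big(\delta_X+\sqrt{F(\pi_0)+\omega(\delta_X)-g_1}\big)$-close to $\mathbb G(\pi_0)$.

Both bounds have expectation $o_\varepsilon(1)$. Apply (1) to $(G_X,\sigma_X)$ and average over $X$:
$$\liminf_n\mathbb E\Phi(G)\ge\mathbb E\ell(\pi_X)+\mathbb Eg_2-F(\pi_0)-o_\varepsilon(1).$$
By Lemma 3.1 again, $\mathbb E\ell(\pi_X)$ is within $o_\varepsilon(1)$ of the subsequential limit of $\mathbb E\phi(G,\sigma)$. Also $\mathbb Eg_2\ge\lim\mathsf h(G,\sigma)$. Equality in (1) shows that the right side is at least $\limsup\mathbb E\Phi(G)-o_\varepsilon(1)$. ∎

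### 3.3 Proof of Theorems 1.1 and 1.2

Delete all edges at vertices of degree above a large even $d$. Number the remaining half-edges at random. Add dummy ports, record them in the marks, and match them uniformly.

Under $\mathcal G(n,c/n)$, deleting $\varepsilon n$ edges has probability $e^{-Kn}$, where $K\to\infty$ with $d$. So under the hypothesis of Theorem 1.1, few edges are deleted in expectation. The padded Erdős–Rényi graph gives each outcome probability at most $e^{C'n}/(dn-1)!!$. By data processing, the padded ensemble has finite cost, and Theorem 2.2 applies. Refining the colours to record dummy ports, and then discarding those ports, gives Theorem 1.1.

For a stochastic block model, condition on the communities and on the numbers of remaining neighbours in each community. The truncated graph is then a coloured configuration model conditioned to be simple, an event of probability bounded below. Its type frequencies converge. Truncation changes the balls of $o_d(1)n$ vertices, so it changes a definable function by $o_d(1)$. Theorem 2.5 gives Theorem 1.2. Random regular graphs need no truncation. ∎

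## 4 Messages that determine one another

Consider a local limit of partial graphs with labels $Y_i\in[q]$ on the matched ports. Include the set of matched ports of a vertex in its mark $a$, and let $\bar d$ be their mean number.

The *branch* $B_i$ is the subtree on the side of $i$ of the edge $i\bar i$. It carries marks and port numbers. It carries labels only on the ports that point toward $\bar i$, including $i$ itself. Let $B,B'$ be the branches at the two ends of a random edge, and let $\nu$ be the law of $B$. Let $Y^{\rm in}$ list the labels on the partners of the root's ports.

**Lemma 4.1.** *Suppose $I(B;B')<\infty$. For every $\varepsilon>0$ there is a finite-range function $W_i$ of $B_i$ such that, with a common label on all free ports,*
$$F\le H(a,Y^{\rm in})-\bar dH(Y)+\tfrac{\bar d}2I(B;B')+\varepsilon.$$

*Proof.* **A potential.** Let $\mathscr A$ be a σ-algebra of events about a branch, taken modulo $\nu$-null sets. Let $T\mathscr A$ be generated by the root's mark, the port number, and $\mathscr A$ evaluated on the child branches. Call $\mathscr A$ *closed* if $T\mathscr A\subset\mathscr A$.

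Put $\mathsf e(\mathscr A,\mathscr C)=I(\mathscr A(B);\mathscr C(B'))$. Let $V(\mathscr A)$ be the relative entropy, given $a$, of the branches entering the root with respect to i.i.d. samples of $\nu$, all restricted to $\mathscr A$. For finite $\mathscr A$ this is $\bar dH(\mathscr A)-H(\mathscr A^{\rm in}\mid a)$. Define
$$\Psi(\mathscr A)=V(\mathscr A)-\tfrac{\bar d}2\mathsf e(\mathscr A,\mathscr A).$$

For $\mathscr B\subset\mathscr A$, set $J(\mathscr C)=\mathsf e(\mathscr A,\mathscr C)-\mathsf e(\mathscr B,\mathscr C)$. This is a conditional mutual information, so it increases with $\mathscr C$. The chain rule gives
$$H(\mathscr A^{\rm in}\mid a,\mathscr B^{\rm in})\ge\bar d\,H\big(\mathscr A(B)\mid\mathscr B(B),T\mathscr A(B')\big).$$
Hence $V(\mathscr A)-V(\mathscr B)\le\bar dJ(T\mathscr A)$, first for finite algebras and then in general by approximation. In particular $V$ is finite, and
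$$\Psi(\mathscr A)-\Psi(\mathscr B)\le\bar d\big[J(T\mathscr A)-\tfrac12J(\mathscr A)-\tfrac12J(\mathscr B)\big].$$
For closed $\mathscr A$ we obtain
$$\Psi(T\mathscr A)\ge\Psi(\mathscr A),\qquad \Psi(\mathscr B)\ge\Psi(\mathscr A)-\tfrac{\bar d}2I\big(\mathscr A(B);\mathscr A(B')\mid\mathscr B(B),\mathscr B(B')\big).\tag{2}$$

**Rounding has a summable cost.** Let $P$ be the law of $(B,B')$. Choose a finite partition $\varphi$ and a positive table $w_0$ such that the law $P_0=w_0(\varphi,\varphi')\,\nu\otimes\nu$ satisfies $D_{\rm KL}(P\|P_0)\le\varepsilon$. Put $m_{\mathscr A}=\nu(\varphi=\cdot\mid\mathscr A)$.

Suppose $\mathscr B\subset\mathscr A$ determines $m_{\mathscr A}$ to within $\eta$. Condition on $\mathscr B\otimes\mathscr B$, restrict to $\mathscr A\otimes\mathscr A$, and let $R$ be the product of the two marginals of $P_0$. The conditional information in (2) is at most
$$D_{\rm KL}(P\|R)\le2D_{\rm KL}(P\|P_0)+\chi^2(P_0\|R).$$
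Since $w_0$ extends bilinearly, the densities of $P_0$ and $R$ differ by $O(|m_{\mathscr A}-m_{\mathscr B}|\,|m'_{\mathscr A}-m'_{\mathscr B}|)$. So that information is at most $\mathsf s(\mathscr A)-\mathsf s(\mathscr B)$, where
$$\mathsf s(\mathscr A)=2D_{\rm KL}(P\|P_0)\big|_{\mathscr A\otimes\mathscr A}+C(w_0)\,\eta^2\,\mathbb E|m_{\mathscr A}|^2.$$
The function $\mathsf s$ is increasing. Choose $\eta$ so that $\mathsf s\le3\varepsilon$.

**A minimal algebra.** Consider the closed algebras on which $\Psi-\frac{\bar d}2\mathsf s$ is at least its value on the full algebra. This class is preserved by decreasing limits, by reverse martingale convergence under the product measures. By separability and Zorn's lemma it has a minimal element $\mathscr A$.

Let $Q$ be an $\eta$-rounding of $m_{\mathscr A}$, and let $\mathscr B$ be the smallest closed algebra containing $Q$. By (2), both $\mathscr B$ and $T\mathscr B$ belong to the class. Therefore $\mathscr A=\mathscr B=T\mathscr B$. In words, $Q$ is determined by the marks and the values of $Q$ strictly behind it.

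Let $W$ be the branch truncated at depth $D$, with its marks and values of $Q$. As $D\to\infty$, we have $\Psi(W)\to\Psi(\mathscr A)$ and $H(W\mid TW)\to0$. Directly from the definitions,
$$F\le H(a)-\Psi(W)+\bar dH(W\mid TW).$$
Moreover $\Psi(\mathscr A)\ge V(Y)-\frac{\bar d}2I(B;B')-2d\varepsilon$. Finally, approximate $W$ by a finite-range function and rescale $\varepsilon$. ∎

We now return to finite graphs. Let $S=G^s$, where $s=s_n$ tends to a point of $(0,1)$. The observation $S$ may also include pins and independent edge decorations. Let $\iota$ be the relative entropy of a hidden edge, given $S$, with respect to a uniform pair of free ports.

**Proposition 4.2.** *Suppose that $G$ has finite cost and $\iota=O(1)$. Let $\kappa_l(S)$ be laws on $[q]$ satisfying*
$$\mathbb E\sum_{l\ \rm free}\ \sum_{e\in S}|\kappa_l(S)-\kappa_l(S-e)|^2=O(n).$$
*For each matched port $l$, with edge $e_l$, independently sample $Y_l\sim\kappa_l(S-e_l)$. Then along a subsequence there is a labelling $W$, given by the best of finitely many finite-range rules in $(S,Y)$, with*
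$$\mathbb EF(G,W)\le\mathbb E\big[\widehat H(a,Y^{\rm in})-sd\,\widehat H(Y)\big]+\tfrac{sd}2\iota+\varepsilon.$$

*Proof.* We claim that deleting a random edge $e$ of $S$ leaves its two branches unchanged to any fixed depth, with high probability under a suitable coupling.

Consider a label $Y_k$ in one of these branches. In $S-e_k$, the edge $e$ lies near $\bar k$. By hypothesis there are, in expectation, only $O(n)$ pairs of free ports $(k,l)$ for which an edge near $l$ changes $\kappa_k$ by a fixed amount. Since $\iota$ is bounded, a hidden edge is such a pair with probability $o(1)$. This proves the claim. Branches of independently chosen edges are likewise unchanged.

Let $\hat\nu$ be the empirical law of the pairs of truncated branches. Let $\psi(\hat\nu,\cdot,\cdot)$ be positive and continuous. For independent hidden edges $ij$ and $i'j'$, the variational formula for relative entropy gives
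$$\iota\ge\mathbb E\log\psi(\hat\nu,B_i,B_j)-\mathbb E\psi(\hat\nu,B_i,B_{i'})+1-o(1).$$
By the claim, the right side may be evaluated with two visible edges instead. Optimizing over $\psi$ and the depth, the random local limit satisfies $\mathbb E\,I(B;B')\le\lim\iota$.

Apply Lemma 4.1 to each realization. There are countably many finite-range rules, so by monotone convergence finitely many suffice. ∎

## 5 The kernel has finitely many labels

Throughout Sections 5 and 6, $G$ is smooth. For a partial graph $S$, let $L(S)$ be the probability that $S\subset G$ given the marks, divided by the same probability for the uniform matching. The *kernel* is
$$w_S(i,j)=L(S+ij)/L(S)$$
on pairs of free ports, and $1$ elsewhere. It is the density of a hidden edge. Switching two edges shows that $1/M\le w_S\le M$, where $M=e^{4\beta}$.

The *score* of a positive kernel $U$ at level $s$ is
$$\mathbb E\log U(G^s)(e)-\mathbb E\operatorname{avg}U(G^s)+1,$$
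where $e$ is a hidden edge and the average is over free pairs. Up to $o(1)$, the best score is $\iota(s)=\mathbb E\log w_{G^s}(e)$. The shortfall of $U$ is the relative entropy of $w$ with respect to $U$, using the convention $\int(w\log\frac wU-w+U)$.

Since an observer may discard edges, $\iota$ is asymptotically nondecreasing. Pass to a subsequence on which it converges at rational $s<1$, and let $\iota_*\le\log M$ be the supremum of the limits. Differentiating in $s$ gives
$$\mathbb E\log L(G^s)=\tfrac{dn}2\int_0^s\iota.\tag{3}$$

An equivariant map assigning a bounded vector $\kappa_l(S)$ to each port is *stable* if
$$\sum_l|\kappa_l(S)-\kappa_l(S')|^2\le C\operatorname{dist}(S,S')$$
for all partial graphs with the same marks. A symmetric kernel is stable if its rows are, in the normalized $L^2$ norm.

**Lemma 5.1.** *For every $\varepsilon>0$ there are $t<1$ and a stable kernel $U$, with values in $[1/M,M]$, whose score at level $t$ is at least $\iota_*-\varepsilon$.*

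*Proof.* Let $\bar w(S)$ be the average of $w_{S^\rho}$ over thinnings with $\rho$ uniform on $[t,1]$. By concavity, its score at level $t$ is at least $\iota(t^2)-o(1)$. Fix $t$ close to $1$. It remains to approximate $\bar w$ by a stable kernel.

Let $S=G^t$, and let $R=R(S)$ be any set of at most $\delta n$ of its edges. Reveal the edges of $S$ in random order. We compare two predictors of the next edge: the kernel of the revealed graph, and the kernel of the revealed graph with $R$ removed.

The logarithmic scores of both predictors telescope to differences of $\log L$. Since $\log L$ is Lipschitz, their total scores differ by $O(\delta n)$. Both predictors are available to an observer who is told the set of ports of $R$. This advice has entropy $o_\delta(1)n$, so it improves the optimal total score by at most $o_\delta(1)n$. By Pinsker's inequality, both predictors are close to that observer's posterior. Hence
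$$\mathbb E\max_{|R|\le\delta n}\|\bar w(S\setminus R)-\bar w(S)\|_2\le o_\delta(1)+o(1).$$

Call $S$ *good* if this maximum is at most $\delta'$. For small $\delta$, most $S$ are good. If two good graphs are within distance $\delta n$, their values of $\bar w$ are within $2\delta'$, as one sees by passing through their intersection.

For arbitrary $S$, let $\Gamma_S(u)$ be the minimum of $\mathbb E\operatorname{dist}(S,S')$ over random good $S'$ with the same marks and $\mathbb E\bar w(S')=u$. This function is convex, and $|\Gamma_S-\Gamma_{\tilde S}|\le\operatorname{dist}(S,\tilde S)$. Let $U(S)$ minimize $\Gamma_S(u)+cn\|u\|_2^2$. If no good graph has the given marks, put $U=1$.

Strong convexity makes $U$ stable. For good $S$, the minimizer has $\mathbb E\operatorname{dist}(S,S')\le cM^2n$. So $U(S)$ is close to $\bar w(S)$ when $c$ is small compared with $\delta$. ∎

**Lemma 5.2.** *Let $U$ be a stable kernel, $s\le1$ and $\varepsilon>0$. Along a subsequence, $U(G^s)$ is within $\varepsilon$ in mean square of a block kernel with boundedly many classes.*

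*Proof.* By stability we may assume $s<1$. Let $S=G^s$ and let $i$ be a uniform port. Call the squared change of row $i$ upon deleting an edge the *influence* of that edge. The expected total influence is bounded. So for some bounded radius, the edges leaving the ball around $i$ have expected total influence at most $\varepsilon$.

Condition on the ball, and delete these $N$ edges to obtain $S^-$. For a tuple $k=(k_1,\dots,k_N)$ of free ports, let $\psi(k,r)$ be the entry $(i,r)$ of $U$ after the ball is attached to $k$. Let $\psi^m$ be the same with the $m$th edge omitted. Given $S^-$ and $i$, the true tuple has a bounded density $z(k)$ with respect to i.i.d. free ports.

Sample i.i.d. values of each $k_m$ and of the column $r$, and take a limit in law of the arrays. Give the column the index $0$. By the Aldous–Hoover theorem [Ka, Chapter 7], the arrays are functions of independent variables $\xi_J$, $J\subset\{0,\dots,N\}$. The array $z$ uses no $J\ni0$, and $\psi^m$ uses no $J\ni m$.

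Let $\bar\psi$ be the average of $\psi$ over all $\xi_J$ with $J\supsetneq\{0\}$. This averaging is the product of $N$ commuting projections, of which the $m$th averages over $J\supset\{0,m\}$. Each projection commutes with multiplication by $z$, and the $m$th fixes $\psi^m$. Therefore
$$\mathbb E\,z(\psi-\bar\psi)^2\le\sum_m\mathbb E\,z(\psi-\psi^m)^2.$$
Averaged over the ball, the right side is at most $\varepsilon$.

Take further independent tuples $k^1,\dots,k^T$. The residuals $\psi-\bar\psi$ of different tuples are orthogonal as functions of the column. Given $\xi_\emptyset$, the vectors $\bar\psi(k^j,\cdot)$ are i.i.d. in a separable Hilbert space. Averaging the samples for which $\bar\psi$ is close to that of the true row, we see that for large $T$ the true row is within mean squared distance $2\varepsilon$ of the convex hull of the $\psi(k^j,\cdot)$.

These comparison vectors can be chosen independently of $i$. With high probability, $S$ contains linearly many isolated copies of the ball. Choose one at random, with root port $i'$. By equivariance, $\psi(k^j,\cdot)$ is, apart from $O(1)$ entries, the row of $i'$ when that copy is attached to $k^j$ in $S^-$.

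Replacing $S^-$ by $S$ changes this row by $o(1)$. Indeed, since $w\ge1/M$, the resulting graph with its two ports is contiguous to $S$ with two independent uniform ports. For such ports the assertion follows from stability.

There are finitely many balls. So most rows lie near the convex hull of boundedly many vectors. Cluster the rows, use the symmetry of $U$, and rescale $\varepsilon$. ∎

We next turn the blocks into stable labels. A small amount of advice is needed here, because symmetric communities cannot be named continuously.

Give the edges independent weights $\theta_e$. A weight equals $0$ with probability $\eta$, is uniform on $[0,1]$ with probability $\eta$, and equals $1$ otherwise. Let $\xi\subset G$ keep each edge with probability $p(\theta_e)$, where $p(\theta)=3\theta^2-2\theta^3$. For a rule $\kappa$, put $\kappa^\theta_l=\mathbb E_\xi\kappa_l(\xi)$ and $\bar\kappa=\operatorname{avg}_l\kappa^\theta_l$.

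**Lemma 5.3.** *Fix $\varepsilon_1>0$. For all small $\eta$, and then all small $\gamma$, we can add marks $z$ taking at most $e^{\gamma n}$ values such that $(G,z)$ is a smooth ensemble and the following hold.*

1. *The marks specify a symmetric table $\hat w:[q]^2\to[1/M,M]$ and a law $\mu$ on $[q]$. There is a stable rule $\kappa_l$, valued in laws on $[q]$, that does not depend on the edge at $l$. The entries of $\mu$ and $\kappa$ are bounded below.*
2. *$\mathbb E D_{\rm KL}(\bar\kappa\|\mu)\le\varepsilon_1$.*
3. *If $ij$ and $i'j'$ are independent random edges of weight $0$, and $Y_l\sim\kappa_l^\theta$, then*
$$\mathbb E\log\hat w(Y_i,Y_j)-\mathbb E\hat w(Y_i,Y_{i'})+1\ge\iota_*-\varepsilon_1.$$

*Proof.* Let $\iota^z$ denote $\iota$ for the pair $(G,z)$. For any smooth pair with so few values of $z$, monotonicity and (3) give
$$\iota(s)-o(1)\le\iota^z(s)\le\iota_*+\frac{\gamma}{1-s}+o(1).\tag{4}$$

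Take $U$ from Lemma 5.1 with an error $\varepsilon_2\ll\varepsilon_1$. Define
$$U^\circ(S)(l,r)=\mathbb E\,U(S^t-e_l-e_r)(l,r),$$
where the expectation is over the thinning. This kernel is stable, because any two ports are free in $S^t$ with probability at least $(1-t)^2$. For small $\eta$, the kernel $\bar U=\mathbb E_\xi U^\circ(\xi)$ has score at least $\iota_*-2\varepsilon_2$ on edges of weight $0$.

By Lemma 5.2, $U^\circ(G)$ is within $\varepsilon_2$ in $L^1$ of a block kernel. Describe each row by its normalized sums over the classes. Round this vector to a finite grid by a smooth randomized rule whose probabilities are bounded below. The rounded vector determines the row up to $O(\varepsilon_2)$ in $L^1$. By symmetry, some table $\hat w$ then approximates $U^\circ(G)$ to the same accuracy.

Let $z$ reveal the classes of a small linear number of random ports. Let it also record $\hat w$ and the label frequencies $\mu$, both rounded to finite nets. Define $\kappa_l(S)$ by estimating the row sums of $U^\circ(S)$ from the sampled ports and then rounding. This rule is stable, with a constant depending on $\gamma$.

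For each fixed $S$ the sampling error is $o(1)$. The effect of passing from $G$ to $\xi$ is therefore small when $\eta$ is small, uniformly in $\gamma$. Thus
$$\mathcal E(G,z)=\mathbb E_\theta\Big[\operatorname{avg}_{l,r}\mathbb E|\bar U(l,r)-\hat w(Y_l,Y_r)|+D_{\rm KL}(\bar\kappa\|\mu)\Big]$$
satisfies $\mathbb E\min_z\mathcal E\le C\varepsilon_2$.

To retain smoothness, we sample $z$ by the exponential mechanism [MT], with probability proportional to
$$\exp\Big(-\min_{G'}\big[n\mathcal E(G',z)+\beta'\operatorname{dist}(G,G')\big]\Big).$$
The minimum is over graphs with the same marks. The pair $(G,z)$ is then smooth. Since $\mathcal E$ is uniformly continuous in $\operatorname{dist}/n$, a large $\beta'$ gives $\mathbb E\mathcal E\le C\varepsilon_2+\gamma$. This proves (2).

Take $\gamma\le\eta\varepsilon_2$. By (4), $\bar U$ has relative entropy $O(\varepsilon_2)$ from the true kernel on edges of weight $0$. By Pinsker's inequality, replacing $\bar U$ by $\hat w$ changes the score by at most $C_M\sqrt{\varepsilon_2}$. This proves (3). ∎

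## 6 Cutting the edges

We now prove Theorem 2.1. Given $\varepsilon$, choose $\rho\le\varepsilon$ with $\iota(1-2\rho)\ge\iota_*-\varepsilon$. Apply Lemma 5.3 with $\sqrt{\varepsilon_1}\le\rho\varepsilon$, with $\eta\le\varepsilon_1$, and with $\gamma\le\eta\rho\varepsilon_1$. From now on $z$ is part of the marks.

Set
$$K_l=p(\theta_{e_l})\kappa^\theta_l+(1-p(\theta_{e_l}))\mu.$$
Each port $k$ receives an independent *record* $y_k\sim K_{\bar k}$. Thus a record is usually the label of the partner, and is pure noise on an edge of weight $0$.

Put $Z_l=\kappa_l^\theta\mathbf 1\{\theta_{e_l}=0\}/\eta$. We add pins, drawn from laws that are injective affine functions of $Z_l$ with entries bounded below.

The *state* $\mathcal S$ with parameters $(s,b)$ consists of the marks, the pins, the graph $G^s$, and some of the records. The record at each free port is shown independently with probability $b$. The weights are never shown.

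Let $L(\mathcal S)$ be the likelihood ratio of the visible edges and records, given the marks and pins, with respect to a uniform matching and i.i.d. records of law $\mu$. As a function, $L$ does not depend on $(s,b)$. Write $m=(1-s)b$ and
$$\Lambda(s,m)=\tfrac2{dn}\mathbb E\log L(\mathcal S).$$

Let $u$ be the expected increase of $\log L$ when we reveal a hidden edge with no shown records. Let $v$ be its expected increase when we reveal one more record. We work in the range $s\le1-2\rho$ and $b\le1-\rho$.

### 6.1 The records do not leak

The records are computed from edges that are later hidden. We must show that they do not betray those edges.

Let $e=ij$ be a hidden edge whose record at $i$ is not shown. We consider two observations.

- **(A)** The triple $(\mathcal S,i,j)$, with the record at $j$ not shown.
- **(B)** The triple $(\mathcal S,i,Y_j)$, for a fresh sample $Y_j\sim\kappa^\theta_j$, with the record at $j$ conditioned either to be shown or not.

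**Lemma 6.1.** *In each case, the law of the observation given $\theta_e$ is independent of $\theta_e$ up to $o(1)$ in total variation.*

*Proof.* Let $\delta_l(e)=\partial K_l/\partial\theta_e$. The vector $K$ is the average over $\xi$ of a stable map. We claim that
$$\sum_e|\delta_l(e)|^2\le C,\qquad\sum_l|\delta_l(e)|^2\le C,\qquad\|\delta\|_{\rm op}^2\le C\sqrt n.\tag{5}$$

Since $p'^2\le12p(1-p)$, Bessel's inequality gives
$$\sum_e|\partial_{\theta_e}\mathbb E_\xi\psi|^2\le12\operatorname{Var}_\xi\psi\tag{6}$$
for every $\psi$. This proves the first bound, and the second is stability. For the third, a unit linear functional of a stable map is Hölder of order $1/2$ in $\xi$. By concentration of product measures its variance is $O(\sqrt n)$, and (6) applies.

Next, switch two hidden edges $kl,k'l'$ to $kl',k'l$. Keep all records and pins, and let the weights follow $l$ and $l'$. The state does not change. The likelihood ratio of this operation has bounded moments of every order. Indeed, $(G,z)$ is smooth, the vector $K$ changes by $O(1)$ in $\ell^2$, and all sampling probabilities are bounded below.

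Fix a bounded test function. Its expectation is a finite sum of terms $g_e\psi_e(y)$, where $\psi_e$ has been averaged over the choice of shown records. In case (A), $g_e=1$. In case (B), $g_e$ is a coordinate of $\kappa_j^\theta$, which does not depend on $\theta_e$.

The weight has a density bounded below on $(0,1)$. So it suffices to show that the derivative in $\theta_e$, multiplied by an arbitrary sign depending on $\theta_e\in(0,1)$, has mean $o(1)$. We absorb the sign into $g_e$.

The pins contribute $o(1)$ to this derivative, because they sample a vanishing fraction of an $\ell^2$-bounded vector. We may also assume that $e$ is not pinned. The records contribute
$$g_e\sum_k\delta_{\bar k}(e)\cdot\nabla_k\psi_e,$$
where $\nabla_k$ is the centred vector of values as $y_k$ varies.

Averaging over the shown set damps the Hoeffding components of $\psi_e$ geometrically in their order. Hence
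$$\mathbb E\sum_k|\nabla_k\psi_e|^2\le C.\tag{7}$$

The term $k=j$ occurs only in case (B). Up to a factor $1/b$, it is the derivative at $j$ of a function that does not know the partner of $i$. A switching replaces $j$ by a uniform port, and (7) bounds the term by $O(n^{-1/2})$.

Sum the remaining terms over $e$. We must show that, for a uniform free port $k$ with partner $l$,
$$\mathbb E\sum_eg_e\,\delta_l(e)\cdot\nabla_k\psi_e=o(1).\tag{8}$$
By (7), the vector $\nabla_k\psi=(\nabla_k\psi_e)_e$ has bounded mean square norm.

Choose an independent hidden edge $k'l'$. By (6) and stability, removing it changes the row $\delta_l$ by $O(1/n)$ in mean square. Apart from its own coordinate, that row does not depend on the partner of $l$. So we may switch the two edges. Up to $o(1)$, this replaces $\delta_l$ by $\delta_{l'}$, replaces $g$ by a vector $g'$ with $\|g'-g\|_2\le C$, and introduces a likelihood ratio with bounded moments.

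Now $l'$ is independent of $k$. Averaging over $l'$ and using (5),
$$\operatorname{avg}_{l'}\Big|\sum_eg_e\delta_{l'}(e)\cdot\nabla_k\psi_e\Big|^2\le Cn^{-1/2}\|\nabla_k\psi\|^2.$$
The square of the term involving $g'-g$ is at most $C\sum_e|\delta_{l'}(e)|^2|\nabla_k\psi_e|^2$. Its average over $l'$ is at most $C\|\nabla_k\psi\|^2/n$. The Cauchy–Schwarz inequality gives (8). ∎

### 6.2 The labels remain recoverable

**Lemma 6.2.** *The following hold up to additive errors $C_M\sqrt{\varepsilon_1}+o(1)$.*

1. *$\partial_s\Lambda=u$ and $\partial_m\Lambda=2v$.*
2. *$u\le\iota_*$ and $u\le v$.*
3. *For fixed $s$, both $v$ and $2v-u$ are nondecreasing in $m$.*

*Proof.* The switching bound shows that the density of a hidden edge given $\mathcal S$ has bounded moments. The density of a record is bounded. So Lemma 6.1 lets us compute $u$ and $v$ from observations (A) and (B) with $\theta_e=0$. In the case of $v$, we then mix in an $O(\eta)$ fraction of noise.

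Let $G'$ consist of the edges that are visible or have positive weight. It is a thinning of $G$ at a level at most $1-2\eta\rho$. Given $G'$, the remaining matching is independent of the weights, the records, the pins and the shown set.

Consequently, the law in (B) is asymptotically the same whether or not the record at $j$ is shown. Russo's formula then gives derivatives $2(1-s)v$ in $b$ and $u-2bv$ in $s$. Changing variables proves (1). Inequality (4) and data processing give $u\le\iota_*$.

By (4) and Lemma 5.3(3), the joint law of $(i,j,Y_i,Y_j)$ given these data has relative entropy $O(\varepsilon_1)$ with respect to the following measure. Choose $i$ and $j$ independently, sample their labels, and multiply by $\hat w(Y_i,Y_j)$.

Put $\lambda_i=\mathbb E[Z_i\mid\mathcal S]$. By Lemma 6.1 this is a probability vector up to $o(1)$. Extend $\hat w$ bilinearly and project the previous comparison onto $\mathcal S$. By pinning, the density of an edge is within relative entropy $O(\varepsilon_1)$ of $\hat w(\lambda_i,\lambda_j)$. By Lemma 5.3(2), the law of a record at $i$ is within relative entropy $C_M\sqrt{\varepsilon_1}$ of $\mu(c)\hat w(\lambda_i,c)$.

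For laws $\alpha,\alpha'$ on probability vectors, define
$$\mathsf e(\alpha,\alpha')=\iint\hat w(\lambda,\lambda')\log\hat w(\lambda,\lambda')\,d\alpha\,d\alpha'.$$
Let $\alpha$ be the empirical law of $\lambda_i$ over free ports with no shown record. Let $\top$ be the law on point masses that has the same mean. Since $1/M\le\hat w\le M$, Pinsker's inequality gives
$$u=\mathbb E\,\mathsf e(\alpha,\alpha),\qquad v=\mathbb E\,\mathsf e(\alpha,\top),$$
within the stated error.

Showing more records increases $\alpha$ in the convex order, in the limit. To see this, let $\lambda'$ belong to the poorer state. Pinning makes $\operatorname{avg}_i(Z_i-\lambda'_i)\psi(\lambda'_i)$ tend to $0$ for every bounded $\psi$. Taking the conditional expectation given the richer state replaces $Z_i$ by $\lambda_i$.

If $\alpha'\preceq\alpha$ in the convex order, then $\mathsf e(\alpha-\alpha',\cdot)$ is nonnegative and nondecreasing. This follows from the joint convexity of $x\log(x/y)$. It gives $u\le v$ and the monotonicity of $v$. Finally, the increment of $2v-u$ is the expectation of
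$$\mathsf e(\alpha-\alpha',\top-\alpha)+\mathsf e(\alpha-\alpha',\top-\alpha')\ge0.\qquad∎$$

### 6.3 Proof of Theorem 2.1

Below, $C$ depends only on $M$ and $d$. Consider the margin
$$\Delta(s)=\Lambda(s,1-s-\rho)-\Lambda(s,1-s-2\rho).$$

At $s=1-2\rho$ and $m=0$ we have $u\ge\iota_*-\varepsilon-o(1)$. By Lemma 6.2, $\Delta(1-2\rho)\ge2\rho(\iota_*-C\varepsilon)$.

The derivative $-\Delta'(s)$ is the difference between the values of $2v-u$ at the two points. By Lemma 6.2(3) it is at least $-C\rho\varepsilon$. So the margin persists as $s$ decreases to $0$. Since $v$ is monotone, it follows that $v\ge\iota_*-C\varepsilon$ along the whole line $m=1-s-\rho$.

Integrate $2v-u$ along this line, using $u\le\iota_*$. By (3), the initial deletion of a fraction $2\rho$ of the edges costs at most $C\varepsilon$. We obtain
$$\Lambda(0,1-\rho)\ge\Lambda(1,0)+\iota_*-C\varepsilon.\tag{9}$$

An exchangeable vector over a fixed finite set is uniform given its empirical law. Its entropy is therefore $n\mathbb E\widehat H+o(n)$. Applied to the marks, this gives
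$$\mathsf h(G,z)=\mathbb E\widehat H(\text{marks})-\tfrac d2\Lambda(1,0)+o(1).\tag{10}$$

Let $S$ consist of the edges of positive weight, with labels $Y_l\sim\kappa^\theta_l$. Add the set of matched ports of each vertex to its mark $a$. The records are obtained from these labels by coin tosses of total entropy at most $dn\,h_2(2\eta)$, which decide where to substitute noise. At $s=0$ no edges remain. So exchangeability and Lemma 5.3(2) give
$$\tfrac d2\Lambda(0,1-\rho)\le\mathbb E\big[(1-\eta)d\,\widehat H(Y)-\widehat H(Y^{\rm in}\mid a)\big]+C\varepsilon.\tag{11}$$

Combining (9), (10) and (11),
$$\mathbb E\big[\widehat H(a,Y^{\rm in})-(1-\eta)d\,\widehat H(Y)\big]+\tfrac d2\iota_*\le\mathsf h(G,z)+C\varepsilon.$$

Now apply Proposition 4.2 to $S$, bounding its $\iota$ by (4). Regard $z$ as a vertex label. Since $\mathsf h(G,z)\le\mathsf h(G)+\gamma$, we obtain a labelling with $\mathbb EF\le\mathsf h(G)+C\varepsilon$.

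The reverse inequality is Lemma 3.1. Every subsequence thus has a further subsequence on which some $q$ works. A diagonal argument gives one $q$ for all large $n$. ∎

## 7 Planted ensembles

We now prove Theorem 2.4. For its first assertion, run finitely many rules on the graph, keep the one with the smallest $F$, and apply Lemma 3.1. Then let the finite family grow.

For the second assertion, let $G$ be the visible part of the planted ensemble. Along a further subsequence of any given one, we construct a rule with $F\le\mathsf h(G)+C\varepsilon$.

**Choice of parameters.** Let $\tau^R$ denote the types of depth $R$. We may assume that their frequencies are within $n^{-1/3}$ of $\pi_R$, except with probability $O(1/n)$.

Given $\tau^R$, the matching has relative entropy at most $(F(\pi_R)-f(X))n+o(n)$ with respect to a uniform compatible matching. Let $\Delta_R(s)$ be the corresponding relative entropy of one hidden edge, given $G^s$ and $\tau^R$. By the chain rule, $\int\Delta_R\to0$ when $n\to\infty$ and then $R\to\infty$.

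Using one large $R$, we see that for $s$ near $1$ the hidden matching has relative entropy at most $\varepsilon n$ given $G^s$ alone. Fix a closed interval of such $s<1$, on which also $h_2(s)\le\varepsilon$. Then take $r$ large. Write $\tau=\tau^r$, and let $c_i$ be the colour of port $i$.

Pin the types $\tau$, and let $S$ consist of $G^s$ and the pins. Put $\lambda_i(S)=\mathbb P(c_i=\cdot\mid S)$. For a uniform port $i$, the martingale property gives
$$\mathbb E\sum_{e\in S}|\lambda_i(S)-\lambda_i(S-e)|^2=s\,\frac{d}{ds}\mathbb E|\lambda_i(S)|^2.$$
By Markov's inequality, we can choose $s=s_n$ in our interval so that:

- this total influence is bounded;
- $\Delta_r\le\varepsilon$;
- $\limsup_n\Delta_R\to0$ along a sufficiently sparse sequence of $R$.

Let $\kappa_i$ be a fine Lipschitz randomized rounding of $\lambda_i$, and apply Proposition 4.2.

**The value of the labelling.** Define three average posterior entropies given $S$. Let $H_{\rm v}$ be that of the type of a vertex, $H_{\rm e}$ that of the colour of a visible edge, and $H_{\rm f}$ that of the colour of a free port.

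Draw $k$ independent copies of $\tau$ from the posterior. Label $G$ by all of them, with a common colour on the hidden edges. By pinning, the empirical law of these labels is asymptotically a mixture of $k$-fold products of the posterior marginals. The entropy of such a mixture is $k$ times the average entropy, up to $O(\log k)$. Apply Lemma 3.1, divide by $k$, and let $k\to\infty$:
$$\tfrac1nH(\tau\mid S)\le H_{\rm v}-\tfrac{sd}2H_{\rm e}+o(1).$$

Given $\tau$, the hidden matching must respect the colours. By our choice of $s$, revealing it lowers the entropy of $\tau$ by at least $\big((1-s)\frac d2H(c)-\varepsilon\big)n-o(n)$. Since $\mathsf h(G,\tau)\ge F(\pi_r)-\varepsilon$, we obtain
$$\mathsf h(G)\ge H(\tau)-H_{\rm v}-\tfrac{sd}2\big(H(c)-H_{\rm e}\big)-3\varepsilon.\tag{12}$$
Here $H(\tau)$ and $H(c)$ are the entropies of one type and one colour.

Next, project the comparison that defines $\Delta_r$ onto $(S,i,j,c)$, where $ij$ is a hidden edge of colour $c$. This gives
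$$\iota\le\Delta_r+H(c)+H_{\rm e}+\mathbb E\log\mathbb P(c_i=c,\ c_j=\bar c\mid S)+o(1).$$
In particular $\iota$ is bounded, so a set of $o(n^2)$ pairs contains the hidden edge with probability $o(1)$. By pinning, the last expectation is at most $\mathbb E\log(\lambda_i(c)\lambda_j(\bar c)+\delta)+o(1)$ for every $\delta>0$. Letting $\delta\to0$,
$$\iota\le H(c)+H_{\rm e}-2H_{\rm f}+2\varepsilon.\tag{13}$$

Finally, the labels $Y$ are generated from $S$. Pinning therefore gives $\mathbb E\widehat H(\tau\mid a,Y^{\rm in})\ge H_{\rm v}-o(1)$. Fine rounding gives $\mathbb E\widehat H(c\mid Y)\le H_{\rm f}+\varepsilon$. By subadditivity of entropy given $\tau$,
$$\mathbb E\big[\widehat H(a,Y^{\rm in})-sd\,\widehat H(Y)\big]\le H(\tau)-H_{\rm v}-sd\big(H(c)-H_{\rm f}\big)+C\varepsilon.\tag{14}$$

By (12), (13) and (14), the labelling of Proposition 4.2 satisfies $\mathbb EF\le\mathsf h(G)+C\varepsilon$.

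**The labelling is local.** Fix $\delta>0$ and a random free port $i$. Since the total influence is bounded, there is a bounded radius $D$ at which the edges leaving the ball around $i$ have expected total influence at most $\delta$ on $\lambda_i$.

Decorate balls with the types $\tau^R$, where $R$ is large. Let $i'$ be a uniform free port with the same decorated ball as $i$. Delete the edges leaving both balls, and then reveal them one at a time. By the definition of $\Delta_R$, their outer ends are independent uniform free ports of the required colours, up to $C_D\sqrt{\Delta_R}+o(1)$ in total variation.

Under this product law, the Efron–Stein inequality bounds the expected conditional variances of $\lambda_i$ and $\lambda_{i'}$ by $C\delta$, once $R$ is large. Here the edges at the other ball have influence $o(1)$. The two conditional means are equal, because exchanging the two isolated balls is an automorphism. Hence
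$$\mathbb E|\lambda_i-\lambda_{i'}|^2\le C\delta.$$

The same holds for two matched ports, with their own edges deleted. Thus, in almost every realization of the local limit, $\kappa_i$ is a measurable function of $X$ and the independent thinning. The labels $Y$, and then $W$, can be approximated by finite-range rules with i.i.d. randomness. It follows that
$$g(X)\le\lim\mathbb EF\le\lim\mathsf h(G)+C\varepsilon.\qquad∎$$
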